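# A Residual Proof of the Sample Complexity of Learning Probabilistic Causes in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a state of a Markov decision process (MDP) is a probability-raising cause is governed by the sign of a gap between two reachability probabilities. The main theorem of Oura, Fainekos, Okamoto and Hoxha (2026) bounds the number of transition samples needed to detect this sign, for two transformations of the MDP. We derive both bounds from one short lemma, by running exact value iteration from an empirical fixed point. The constants are unchanged, and the fourth powers in the second bound drop to squares. The statement needs one correction: its mixing time must measure convergence from above as well as from below, as the original proof implicitly requires. Without this correction, a five-state Markov chain refutes the theorem for all absolute constants. We also give a short proof that the restart-based transformation decides causality.

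## 1 Introduction

Probabilistic model checking computes how likely an MDP is to reach an undesired state (Baier and Katoen, 2008). Probability-raising causality asks which intermediate states make that outcome more likely. Baier et al. (2022) decide this for a state $c$ by comparing the minimal reachability probability from $c$ with the maximal one in a transformed MDP.

When transition probabilities are unknown, both numbers can be enclosed by two-sided value iteration on sampled data (Ashok et al., 2019). Oura et al. (2026) take this approach and introduce a second transformation, which restarts the process at $c$. Their main result, Theorem 1, gives sample sizes at which the two enclosures separate. Up to a logarithm, these are $d^2T^2/\Delta^2$ per state-action pair for restarting and $d^4T^4/\Delta^2$ for the older transformation. Here $d$ is the branching degree, $T$ a mixing time and $\Delta$ the gap.

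Their proof, the only one we know, rests on five lemmas. It compares empirical and exact iterates, and then passes to the empirical limit by monotonicity. For the older transformation, it converts the resulting value error into a transition error and repeats the analysis at an implicitly defined horizon.

We avoid the empirical iteration altogether. An empirical fixed point is almost fixed by the exact Bellman operator, so $t$ exact steps hardly move it. The same $t$ steps bring it close to the true value, so it was close to begin with.

First, we use this observation to prove both bounds at once, each in the form $d^2T^2/\Delta^2$ (Theorem 1). The entire proof is Appendix A.2, and its only probabilistic tool is Hoeffding's inequality. Second, we settle how the theorem must be read. With the printed one-sided mixing time and absolute constants it is false (Section 4.1). It holds with a two-sided mixing time, and also with the printed one if the constant may depend on the model (Remark 2). Third, we shorten the correctness proof for restarting (Proposition 1).

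## 2 Preliminaries

We adopt the setting of Oura et al. (2026).

### 2.1 Markov Decision Processes and Causes

An MDP $\mathcal M=(S,A,s_I,P)$ has finitely many states and actions, an initial state $s_I$, and transition probabilities $P(s,a,s')$. We write $\mathcal A(s)$ for the enabled actions and $\mathrm{Post}_{s,a}$ for the support of $P(s,a,\cdot)$. The states without enabled actions form a nonempty set $E$ with $s_I\notin E$, and a run that enters $E$ stays there. Policies may use history and randomization.

We write $\Pr^\pi_{\mathcal M,s}$ for the law of the run from $s$ under $\pi$, and $\Pr^{\min}_{\mathcal M,s}$, $\Pr^{\max}_{\mathcal M,s}$ for the extrema over policies. We omit $s$ when $s=s_I$. The event $\Diamond X$ means that $X$ is visited. For $c\in C$, the event $\neg C\,\mathrm U\,c$ means that $C$ is first entered at $c$.

**Definition 1.** A nonempty set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* if the following hold for each $c\in C$.

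- **(C1)** Every $\pi$ with $\Pr^\pi_{\mathcal M}(\neg C\,\mathrm U\,c)\in(0,1)$ satisfies $\Pr^\pi_{\mathcal M}(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr^\pi_{\mathcal M}(\Diamond E)$.
- **(C2)** Some $\pi$ has $\Pr^\pi_{\mathcal M}(\neg C\,\mathrm U\,c)\in(0,1)$.

A state $c$ is *causal* if $\{c\}$ is an SPR cause.

For $\mathrm{opt}\in\{\min,\max\}$, let $v(s)=\Pr^{\mathrm{opt}}_{\mathcal M,s}(\Diamond E)$ and $Z=\{s: v(s)=0\}$. The *exact operator* $f$ on $[0,1]^S$ returns $1$ on $E$, returns $0$ on $Z$, and elsewhere is
$$f[x](s)=\operatorname*{opt}_{a\in\mathcal A(s)}\sum_{s'}P(s,a,s')\,x(s').$$
It fixes $v$, is monotone, and is nonexpansive in the supremum norm.

The learner knows the supports, which determine $Z$. For each enabled pair it draws $N(s,a)$ independent successors, of which $N(s,a,s')$ equal $s'$. Adaptively chosen counts are treated at the end of Appendix A.2. The learner's estimate is
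$$\hat P(s,a,s')=\max\left\{0,\ \frac{N(s,a,s')}{N(s,a)}-\sqrt{\frac{\ln(1/\delta)}{2N(s,a)}}\right\}.\tag{1}$$
As exceptions, $\hat P=P$ on rows with a single successor, and $\hat P=0$ on other rows that have no samples.

**Definition 2.** The *empirical operators* $\underline f$ and $\overline f$ return $1$ on $E$, return $0$ on $Z$, and elsewhere map $x$ to
$$\operatorname*{opt}_{a\in\mathcal A(s)}\left\{\sum_{s'}\hat P(s,a,s')\,x(s')+\Big(1-\sum_{s'}\hat P(s,a,s')\Big)m_{s,a}\right\}.\tag{2}$$
The sums range over $\mathrm{Post}_{s,a}$. The number $m_{s,a}$ is the minimum of $x$ on $\mathrm{Post}_{s,a}$ for $\underline f$, and the maximum for $\overline f$.

Intuitively, the unassigned probability goes to the worst or the best successor.

Put $d=\max_{s,a}|\mathrm{Post}_{s,a}|$ and $\mathrm{Tr}=\{(s,a,s'):0<P(s,a,s')<1\}$. We assume $\mathrm{Tr}\neq\emptyset$, since otherwise $P$ is known. Given a failure probability $\delta_{\mathcal M}\in(0,1)$, we set
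$$\delta=\delta_{\mathcal M}/|\mathrm{Tr}|,\qquad L=\ln(2/\delta).$$

### 2.2 Problem Setting

Fix $c\in S$ and put $w=\Pr^{\min}_{\mathcal M,c}(\Diamond E)$. Let $\underline x,\overline x\in[0,1]^S$ be any fixed points of $\underline f,\overline f$ for $\mathcal M$ with $\mathrm{opt}=\min$.

**Definition 3 (Transformations).** The following MDPs keep the rows of $P$ and $\hat P$ outside $c$.

- In the *restart* MDP $\mathcal M^{[c]}$ (Oura et al., 2026), each action enabled at $c$ leads surely to $s_I$. These rows are estimated exactly.
- In the *minimal-reachability* MDP $\mathcal M^{[c]}_{\mathrm{mr}}$ (Baier et al., 2022), each action enabled at $c$ leads to a fixed state of $E$ with probability $w$, and to a new absorbing sink with probability $1-w$. These entries are estimated by $\underline x(c)$ and $1-\overline x(c)$.

The corresponding gaps are
$$\Delta_c=w-\Pr\nolimits^{\max}_{\mathcal M^{[c]}}(\Diamond E),\qquad \Delta_{\mathrm{mr},c}=w-\Pr\nolimits^{\max}_{\mathcal M^{[c]}_{\mathrm{mr}}}(\Diamond E).$$
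Let $\underline y,\overline y$ be any $[0,1]$-valued fixed points of $\underline f,\overline f$ for the chosen transformation with $\mathrm{opt}=\max$.

**Problem 1.** Given a nonzero gap, how many samples ensure, with probability at least $1-\delta_{\mathcal M}$, that
$$\underline x(c)>\overline y(s_I)\quad\text{or}\quad\overline x(c)<\underline y(s_I)\,?\tag{3}$$

For the two transformations, Theorem 1 of Oura et al. (2026) gives the answers
$$N(s,a)\ge K\frac{d^2T^2}{\Delta_c^2}L\qquad\text{and}\qquad N(s,a)\ge K\frac{d^4T_{\mathrm{mr}}^4}{\Delta_{\mathrm{mr},c}^2}L.\tag{4}$$
Their $\epsilon$-mixing time is the least $t$ such that an optimal policy reaches $E$ within $t$ steps with probability at least its value minus $\epsilon$. The number $T$ is the larger of the mixing times of $\mathcal M$ from $c$ and of $\mathcal M^{[c]}$ from $s_I$, at $\epsilon=|\Delta_c|/K_1$. The number $T_{\mathrm{mr}}$ is the least $t$ that bounds the analogous two mixing times at $\epsilon=|\Delta_{\mathrm{mr},c}|/(K_1(td+1))$. Their proof takes $K=128$ and $K_1=8$.

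## 3 Cause Learning Guarantees

### 3.1 Correctness and Sample Complexity of the Transformations

We first record why the sign of $\Delta_c$ matters. Let $\Pi_c=\{\pi:\Pr^\pi_{\mathcal M}(\Diamond c)\in(0,1)\}$. With $v$ the maximal reachability value in $\mathcal M^{[c]}$, call an action at $s$ *value-preserving* if it gives the successor the expected value $v(s)$. Let $\mathcal M^{[c]}_{\max}$ retain only these actions.

**Proposition 1 (Correctness of Restarting).** *Let $c\notin E$. If $\Pi_c=\emptyset$, then $c$ lies in no SPR cause. Otherwise:*

1. *If $\Delta_c>0$, then $c$ is causal.*
2. *If $\Delta_c<0$, then $c$ lies in no SPR cause.*
3. *If $\Delta_c=0$, then $c$ is causal exactly when it is unreachable from $s_I$ in $\mathcal M^{[c]}_{\max}$.*

This is Proposition 1 of Oura et al. (2026), with "not causal" strengthened to "in no SPR cause" in two places. The proof is in Appendix A.1.

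For the sample bound, let $\ell=\mathbf 1_E$ and $u=\mathbf 1_{S\setminus Z}$ be the usual starting vectors of two-sided value iteration. Since $\ell\le f[\ell]\le v\le f[u]\le u$, the iterates $f^t[\ell]$ increase and the iterates $f^t[u]$ decrease.

**Definition 4.** The *two-sided mixing time* $H^{\mathrm{opt}}_{\mathcal M,\epsilon,s}$ is the least $t\ge0$ such that
$$f^t[\ell](s)\ge v(s)-\epsilon\quad\text{and}\quad f^t[u](s)\le v(s)+\epsilon,\tag{5}$$
or $\infty$ if there is none.

Once (5) holds, it holds for all larger $t$. In a Markov chain, the first inequality defines the mixing time of Section 2.2, and the second asks the same for reaching $Z$.

**Theorem 1 (Sample Complexity).** *Let $(\mathcal M',\Delta)$ be either $(\mathcal M^{[c]},\Delta_c)$ or $(\mathcal M^{[c]}_{\mathrm{mr}},\Delta_{\mathrm{mr},c})$, and suppose $\Delta\neq0$. Put*
$$H=\max\left\{H^{\min}_{\mathcal M,|\Delta|/8,c},\ H^{\max}_{\mathcal M',|\Delta|/8,s_I}\right\}.$$
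*Suppose that every enabled pair satisfies*
$$N(s,a)\ge128\,\frac{d^2H^2}{\Delta^2}\,\ln\frac{2|\mathrm{Tr}|}{\delta_{\mathcal M}}.\tag{6}$$
*Then, with probability at least $1-\delta_{\mathcal M}$, every choice of fixed points satisfies $\underline x(c)>\overline y(s_I)$ if $\Delta>0$, and $\overline x(c)<\underline y(s_I)$ if $\Delta<0$.*

The proof is in Appendix A.2. Intuitively, the two transformations obey the same bound because a run of $\mathcal M^{[c]}_{\mathrm{mr}}$ visits $c$ at most once. The error in the estimate of $w$ is therefore paid only once.

**Remark 1 (End Components).** An end component is a strongly connected sub-MDP in which a policy can stay forever. If there is none outside $E\cup Z$, then both $f^t[\ell]$ and $f^t[u]$ converge to $v$ (Haddad and Monmege, 2018), so the two-sided mixing time is finite. For minimization this condition is automatic. For maximization it holds after collapsing the maximal end components outside $E\cup Z$, which preserves values (de Alfaro, 1997). Oura et al. also collapse end components in their convergence analysis.

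Theorem 1 and its proof apply unchanged to the collapsed $\mathcal M'$. Indeed, collapsing only discards rows and adds together entries within a row, which cannot increase a row's $\ell_1$ estimation error. Also, $c$ lies in no end component of $\mathcal M^{[c]}_{\mathrm{mr}}$. Thus $H$ can be taken finite for every MDP.

**Remark 2 (Comparison with the Original Statement).** The original proof identifies the $T$-th exact iterate, including the one started from above, with a $T$-step reachability probability. From this it concludes that the iterate is within $\epsilon$ of the value. The identification fails in general, and the conclusion drawn from it is the property required in Definition 4. This leaves three readings of (4).

1. *Two-sided mixing times, absolute constants.* Both bounds follow from Theorem 1 with the original $K=128$ and $K_1=8$. The first is (6). For the second, the tolerance defining $T_{\mathrm{mr}}$ is at most $|\Delta_{\mathrm{mr},c}|/8$. Hence $T_{\mathrm{mr}}\ge H$ and $d^4T_{\mathrm{mr}}^4\ge d^2H^2$.
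2. *Printed mixing times, $K$ depending on $\mathcal M$ and $c$.* With end components collapsed, both bounds follow for every candidate $c\notin E$. Take $K_1=8$ and $K=128H^2$, using the larger of the two values of $H$. This suffices because $T,T_{\mathrm{mr}}\ge1$: a zero value would force both probabilities in the gap to be at most $|\Delta|/8$.
3. *Printed mixing times, absolute constants.* Both bounds are false, as Section 4.1 shows.

### 3.2 Probably Approximately Correct Classification

The learning algorithm of Oura et al. samples in rounds, choosing state-action pairs independently of the outcomes. In each round it iterates $\underline f$ from $\ell$ and $\overline f$ from $u$, on $\mathcal M$ and on each $\mathcal M^{[c]}$. Every candidate, meaning a state $c\notin E$ with $\Pi_c\neq\emptyset$, receives the interval
$$I_c=[\underline x(c)-\overline y(s_I),\ \overline x(c)-\underline y(s_I)].$$
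The candidate enters $C_\top$ if $I_c\subset(0,\infty)$ and $C_\bot$ if $I_c\subset(-\infty,0)$. Failing both, it enters $C_?$ if $I_c\subseteq[-\tau,\tau]$, for a given $\tau\ge0$.

We make two adjustments. Exact ties stay in $C_?$. Also, round $i$ uses $\delta/(i(i+1))$ in (1), because a fixed confidence level does not survive data-dependent stopping (see Kueffner et al., 2026).

**Corollary 1 (Anytime Correctness).** *With probability at least $1-\delta_{\mathcal M}$, the following hold in all rounds. States in $C_\top$ are causal, states in $C_\bot$ lie in no SPR cause, and states in $C_?$ have $|\Delta_c|\le\tau$. Once all candidates are labelled, the set*
$$C^*=\{c\in C_\top:\text{some path from $s_I$ satisfies }\neg C_\top\,\mathrm U\,c\}$$
*satisfies $\Pr^\pi_{\mathcal M}(\Diamond C^*\mid\Diamond E)\ge\Pr^\pi_{\mathcal M}(\Diamond C\mid\Diamond E)$ for every SPR cause $C$ disjoint from $C_?$ and every $\pi$ with $\Pr^\pi_{\mathcal M}(\Diamond E)>0$.*

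These are the labelling and coverage guarantees of their Theorems 2 and 3, for the adjusted algorithm. The proof in Appendix A.3 follows theirs. Their Theorem 2 also asserts that $C^*$ is itself an SPR cause when $\tau=0$. Section 4.2 shows that this can fail even when every label is correct.

## 4 Examples

### 4.1 One-Sided Mixing Does Not Suffice

For $0<\theta\le\frac12$, consider the following Markov chain with $E=\{e\}$. We omit its single action from the notation.

| State | Successors and probabilities |
|---|---|
| $s_I$ | $c$: $1/2$, $\quad g$: $1/2$ |
| $c$ | $e$: $1$ |
| $g$ | $g$: $1-\theta$, $\quad e$: $\theta^2$, $\quad z$: $\theta-\theta^2$ |
| $z$ | $z$: $1$ |

The value of $g$ is $\theta$. Hence $\Delta_c=1-\theta$ and $\Delta_{\mathrm{mr},c}=(1-\theta)/2$, while $d=3$ and $|\mathrm{Tr}|=5$. In all three models, the probability of first reaching $E$ after step $2$ is at most $\theta$. For any fixed $K_1$, the printed definitions therefore give $T,T_{\mathrm{mr}}\le2$ once $\theta$ is small. For fixed $K$ and $\delta_{\mathcal M}$, both thresholds in (4) stay bounded as $\theta\to0$.

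Suppose that $\hat P(g,z)=0$. In either transformation, (2) gives
$$\overline y(g)=\alpha\,\overline y(g)+1-\alpha,\qquad\alpha=\hat P(g,g)<1,$$
so $\overline y(g)=1$. In $\mathcal M^{[c]}$ we have $\overline y(c)=\overline y(s_I)$, and the same calculation at $s_I$ gives $\overline y(s_I)=1$. In $\mathcal M^{[c]}_{\mathrm{mr}}$ we have $\overline y(c)=1$, and again $\overline y(s_I)=1$. Since $\underline x(c)=\overline x(c)=1$, both alternatives in (3) fail.

With $n$ samples at $g$, Markov's inequality for the observed frequency of $z$ gives
$$\mathbb P\big(\text{(3) holds}\big)\le\mathbb P\big(\hat P(g,z)>0\big)\le\theta\sqrt{2n/\ln(1/\delta)}.$$
For bounded $n$ this tends to $0$ with $\theta$, which refutes reading 3 of Remark 2.

The example also shows that the exponent of $H$ in (6) cannot be lowered. Success with probability $\frac12$ requires $n\ge\ln(1/\delta)/(8\theta^2)$. Meanwhile $H=O(1/\theta)$, because the tolerance is at least $1/32$ and the expected time to reach $E\cup Z$ is at most $3+1/\theta$.

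### 4.2 The Returned Set Need Not Be an SPR Cause

Let $s_I$ move to $c$, $c'$ and a sink with probabilities $0.1$, $0.8$ and $0.1$. Let $c'$ move surely to $c$. At $c$, two actions reach $E$ with probabilities $0.5$ and $0.9$, and otherwise lead to the sink. Then $\Delta_c=0.5$ and $\Delta_{c'}=0.5-0.45>0$, so correct labels give $C^*=\{c,c'\}$.

Now use the first action when $c$ is entered from $s_I$, and the second when it is entered from $c'$. The event $\neg C^*\,\mathrm U\,c$ has probability $0.1$. Conditioned on it, $E$ is reached with probability $0.5$, against $0.77$ unconditionally. Thus $C^*$ violates (C1).

## 5 Related Works

### 5.1 Causality and Conditional Queries

The three-case criterion in Proposition 1 goes back to Baier et al. (2022, Algorithm 2 and Lemma 4). So do two ideas in our proof of it: minimizing after the visit to $c$, and perturbing an optimal policy so that it reaches $c$. Restarting as a means of conditioning is due to Baier et al. (2014), and Oura et al. (2026) adapted it to causes. Their proof computes conditional laws on cylinder sets and constructs general mixtures of policies. We use the linear inequality (7) instead. Češka et al. (2026) similarly replace a conditional threshold by a linear expression.

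### 5.2 Residual Bounds and Learning-Based Verification

Bounding a value error by a Bellman residual is classical. See Williams and Baird (1993) for discounted problems and Hansen (2011) for stochastic shortest paths. Accumulating one-step errors over a mixing time is the simulation argument of Kearns and Singh (2002), used for temporal objectives by Fu and Topcu (2014). Ashok et al. (2019) and Palasamudram et al. (2026) analyse empirical reachability bounds by unrolling the model. The example in Section 4.1 uses the rare-transition obstruction familiar from Yang et al. (2022).

Our Lemma 1 combines the residual idea with the interval iteration of Haddad and Monmege (2018). Its induction step uses the same elementary estimates as Lemmas 5 and 6 of Oura et al. (2026). Starting at the fixed point removes their Lemmas 7 and 8, on monotonicity and limits of the empirical iteration. Treating $c$ as a boundary state removes their Lemma 9 and the implicit horizon $T_{\mathrm{mr}}$.

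## 6 Conclusion

One residual estimate proves both sample-complexity bounds, once mixing is measured from both sides. It also shows that the fourth powers in the bound for the older transformation come from the analysis. The two bounds now differ only through their gaps and mixing times.

# Supplementary Material

## A Proofs of Theorems and Propositions

The proof of the main theorem is Section A.2, which is independent of Sections A.1 and A.3.

### A.1 Proof of Proposition 1

Let $v$ be the maximal reachability value in $\mathcal M^{[c]}$. Put $q=v(s_I)=v(c)$, so that $\Delta_c=w-q$. Minimal and maximal reachability values are attained from all states by memoryless deterministic policies (Baier and Katoen, 2008, Chapter 10). Fix such a maximizer $\sigma$ for $\mathcal M^{[c]}$.

For a policy $\pi$, put
$$p_\pi=\Pr\nolimits^\pi_{\mathcal M}(\Diamond c),\qquad a_\pi=\Pr\nolimits^\pi_{\mathcal M}(\Diamond E\wedge\neg\Diamond c).$$
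Both numbers depend only on the run up to its first visit to $c$, where the two MDPs agree. In $\mathcal M^{[c]}$, the policy "$\pi$ until $c$, then $\sigma$" reaches $E$ with probability $a_\pi+p_\pi q$. Hence
$$a_\pi+p_\pi q\le q,\tag{7}$$
with equality exactly when this combined policy is optimal. In particular, equality holds for $\pi=\sigma$.

*Sufficiency.* Suppose $\Pi_c\neq\emptyset$, which is (C2) for $\{c\}$. For $\pi\in\Pi_c$, let $w_\pi=\Pr^\pi_{\mathcal M}(\Diamond E\mid\Diamond c)\ge w$. Then
$$w_\pi-\Pr\nolimits^\pi_{\mathcal M}(\Diamond E)=(1-p_\pi)w_\pi-a_\pi\ge(1-p_\pi)\Delta_c+(q-a_\pi-p_\pi q).$$
By (7), this is positive if $\Delta_c>0$. Suppose instead that $\Delta_c=0$ and $c$ is unreachable in $\mathcal M^{[c]}_{\max}$. Then, with positive probability, $\pi$ plays an action that is not value-preserving before it reaches $c$. So (7) is strict, and the expression is again positive.

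*Necessity.* Let $c$ lie in an SPR cause $C$. Given $\pi$ with $\Pr^\pi_{\mathcal M}(\neg C\,\mathrm U\,c)\in(0,1)$, change it to a minimizer from the first visit to $c$ onward. Then (C1) reads
$$a_\pi<(1-p_\pi)\,w.\tag{8}$$
Such a $\pi$ exists by (C2). Thus $w>0$ and $0<p_\pi<1$, so $\Pi_c\neq\emptyset$. It remains to exclude two cases:

- (i) $w<q$;
- (ii) $w=q$, $C=\{c\}$, and $c$ is reachable in $\mathcal M^{[c]}_{\max}$.

In both cases $q>0$. Hence $p_\sigma<1$, since otherwise $\sigma$ would restart forever. Choose an $n$-step path $\rho$ from $s_I$ to $c$ that meets $C$ only at its end. In case (ii), choose it inside $\mathcal M^{[c]}_{\max}$.

For $\lambda\in(0,1)$, let $\pi_\lambda$ follow $\sigma$ with one exception: when the history is a proper prefix of $\rho$, it takes the next action of $\rho$ with probability $\lambda$. Then $\pi_\lambda$ traverses $\rho$ with positive probability. It never departs from $\sigma$ with probability at least $(1-\lambda)^n$, so $(a_{\pi_\lambda},p_{\pi_\lambda})\to(a_\sigma,p_\sigma)$ as $\lambda\to0$. For small $\lambda$ we thus have $p_{\pi_\lambda}<1$, and (8) applies to $\pi_\lambda$.

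In case (i), the limit gives $a_\sigma\le(1-p_\sigma)w<(1-p_\sigma)q$, contradicting equality in (7) for $\sigma$. In case (ii), $\pi_\lambda$ plays only value-preserving actions, and it follows $\sigma$ from step $n$ onward and after any visit to $c$. It is therefore optimal in $\mathcal M^{[c]}$, and equality in (7) contradicts (8). ∎

### A.2 Proof of Theorem 1

The following lemma applies to any MDP, any estimate $\hat P$ of its transition function $P$, and either choice of $\mathrm{opt}$. The *row error* at $(s,a)$ is
$$\sum_{s'\in\mathrm{Post}_{s,a}}|P(s,a,s')-\hat P(s,a,s')|.$$

**Lemma 1.** *Let $x\in[0,1]^S$ be a fixed point of $\underline f$ or $\overline f$, and let $\beta,\eta\ge0$. Let $B$ be a possibly empty set of states whose successors all lie in $E\cup Z$. Suppose that $|x-v|\le\beta$ on $B$, and that all row errors at states outside $B$ are at most $\eta$. Then*
$$|x(s)-v(s)|\le\beta+t\eta+\epsilon\qquad\text{whenever }t\ge H^{\mathrm{opt}}_{\mathcal M,\epsilon,s}.$$

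*Proof.* For each action, the exact update of $x$ minus its empirical update (2) equals
$$\sum_{s'\in\mathrm{Post}_{s,a}}\big(P(s,a,s')-\hat P(s,a,s')\big)\big(x(s')-m_{s,a}\big).\tag{9}$$
Its absolute value is at most the row error. Since $x$ is an empirical fixed point, $|f[x]-x|\le\eta$ outside $B$.

Put $x_t=f^t[x]$. We claim that $\|x_t-x\|_\infty\le\beta+t\eta$, which is clear for $t=0$. Every $x_t$ equals $v$ on $E\cup Z$. So on $B$ we have $x_{t+1}=f[v]=v$, which is within $\beta$ of $x$. Outside $B$, nonexpansiveness gives
$$|x_{t+1}-x|\le|f[x_t]-f[x]|+|f[x]-x|\le(\beta+t\eta)+\eta.$$
This proves the claim.

Finally, $\ell\le x\le u$ implies $f^t[\ell]\le x_t\le f^t[u]$. By (5), $|x_t(s)-v(s)|\le\epsilon$, and the triangle inequality completes the proof. ∎

We use Hoeffding's (1963) inequality: the mean of $n$ independent Bernoulli$(p)$ variables exceeds $p+r$ with probability at most $e^{-2nr^2}$, and likewise for falling below $p-r$.

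*Proof of Theorem 1.* Put $\epsilon=|\Delta|/8$, and let $\eta$ be the largest row error in $\mathcal M$. We first show that $H\eta\le\epsilon$ with probability at least $1-\delta_{\mathcal M}$. This is trivial if $H=0$.

Otherwise put $r=\epsilon/(2dH)$, so that (6) reads $N(s,a)\ge L/(2r^2)$. By Hoeffding's inequality, all observed frequencies are within $r$ of their probabilities, except with probability at most $2|\mathrm{Tr}|e^{-L}=\delta_{\mathcal M}$. The square root in (1) is also at most $r$, and truncation at $0$ cannot increase the error. Hence $\eta\le2dr=\epsilon/H$.

On this event, take any $x\in\{\underline x,\overline x\}$ and $y\in\{\underline y,\overline y\}$. Lemma 1 for $\mathcal M$, with $B=\emptyset$, $\beta=0$ and $t=H$, gives
$$|x(c)-w|\le2\epsilon.\tag{10}$$
Now apply Lemma 1 to $\mathcal M'$, again with $t=H$.

- For $\mathcal M^{[c]}$, the new rows are exact. Take $B=\emptyset$ and $\beta=0$.
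- For $\mathcal M^{[c]}_{\mathrm{mr}}$, the true value at $c$ is $w$. By Definition 2, $y(c)\in\{\underline x(c),\overline x(c)\}$ if $0<w<1$, and $y(c)=w$ otherwise. By (10), we may take $B=\{c\}$ and $\beta=2\epsilon$.

In both cases $|y(s_I)-\Pr^{\max}_{\mathcal M'}(\Diamond E)|\le4\epsilon$. Together with (10), this gives
$$\big|x(c)-y(s_I)-\Delta\big|\le6\epsilon<|\Delta|.$$
So $x(c)-y(s_I)$ has the sign of $\Delta$ for every choice of $x$ and $y$. ∎

**Adaptive sampling.** Hoeffding's bound $e^{-2n_0r^2}$ also covers a deviation of the running mean $\bar X_n$ at *some* $n\ge n_0$. This follows from the maximal inequality for the nonnegative supermartingales $\exp(\pm4rn(\bar X_n-p)-2nr^2)$; see Howard et al. (2020). Hence, under any sampling rule, with probability at least $1-\delta_{\mathcal M}$ the conclusion of Theorem 1 holds at every time at which (6) holds.

### A.3 Proof of Corollary 1

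Apply Hoeffding's inequality and take a union bound over transitions and rounds. Then $\hat P\le P$ in all rounds, except with probability at most $\sum_{i\ge1}\delta_{\mathcal M}/(i(i+1))=\delta_{\mathcal M}$.

On this event, (9) is nonnegative for $\underline f$ and nonpositive for $\overline f$, so $\underline f\le f\le\overline f$. Since $f$ is monotone and fixes $v$, the lower iterates stay below $v$ and the upper iterates stay above it. Thus $\Delta_c\in I_c$, and Proposition 1 gives the claims about the labels.

Once all candidates are labelled, Proposition 1 places every SPR cause $C$ disjoint from $C_?$ inside $C_\top$. A run that visits $C$ therefore visits $C_\top$, and it first does so at a state of $C^*$. Hence $\Diamond C$ implies $\Diamond C^*$. ∎
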